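\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\blk}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newcommand{\sblk}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}
\newcommand{\one}{\mathbf{1}}

\title{Symmetry classes of the supersymmetric SYK model\\ from matrix doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the eight-fold classification, due to Li, Liu, Xin and Zhou, of the $\mathcal N=1$ supersymmetric Sachdev-Ye-Kitaev (SYK) model with a cubic supercharge and an even number $N\ge4$ of Majorana fermions. As fermions are added two at a time, their off-diagonal blocks can be chosen real, symmetric, quaternion and skew-symmetric in turn. The matrix form of the supercharge and the forced degeneracy of the Hamiltonian are read off from this cycle, without anti-unitary operators or the Altland-Zirnbauer classification theorem. A separate argument shows that, for Gaussian couplings, there is almost surely no further degeneracy and no zero-energy state. We make no claim about level statistics.
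\end{abstract}

\section{Introduction}

To compare a disordered quantum system with random matrix theory, one first has to know which space of matrices it belongs to. Dyson's answer is a list of three spaces \cite{Dyson}, and Altland and Zirnbauer extended the list to ten \cite{Zirnbauer,AZ}. The usual way to place a model on the list is indirect. One finds its anti-unitary symmetries, computes their squares, and lets the general theory convert these signs into a matrix form.

For the SYK model \cite{SY,Kitaev}, this procedure gives an answer that depends on the number $N$ of fermions modulo eight \cite{YLX,GV,Cotler}. Fu, Gaiotto, Maldacena and Sachdev introduced a supersymmetric version with $H=Q^2$ and found its degeneracies \cite{FGMS}. Li, Liu, Xin and Zhou then classified it \cite{LLXZ}: for $N\equiv0,2,4,6 \pmod 8$, the cubic supercharge $Q$ lies in class BDI, DIII, CII, CI, and $H$ has type $\mathbb R,\mathbb H,\mathbb H,\mathbb R$ and degeneracy $2,4,4,2$. Their derivation builds two anti-unitary operators from products of $N/2$ fermions. It determines their squares and commutation signs as functions of $N$, takes the block forms from the Altland-Zirnbauer table, and examines $H$ in each case. Kanazawa and Wettig carried the method over to all odd degrees \cite{KW}, and Sun and Ye compressed it into a few sign formulas that also cover odd $N$ \cite{SunYe}. Stanford and Witten obtain the ensembles from time reversal, its square, and its commutation with $(-1)^F$ \cite{SW}.

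Each of these derivations first computes signs and then converts them into matrices. Can one write down the matrices at once?

We do so here for even $N\ge4$. The proof is an induction whose step is the inspection of a $2\times2$ block matrix, followed by the transposition of a product of three matrices. It needs no symmetry operator made of $N/2$ fermions, no sign formula in $N$, and no normal form theorem for anti-unitary operators.

The ingredients are classical. The doubling of gamma matrices goes back at least to Brauer and Weyl \cite{BW}, and it is used for the SYK model in \cite{GV,He}. The reality and transposition properties of gamma matrices and their products are a standard part of spinor theory \cite{ABS,KT}. Real gamma matrices for $N\equiv0\pmod 8$ were used for a related tensor model in \cite{KSB}. Our contribution is to carry the four matrix forms through the doubling, which proves what is needed from spinor theory in a few lines and replaces both stages of the usual derivation.

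A symmetry argument only bounds degeneracies from below, and \cite{LLXZ} asserts without proof that the blocks have no additional structure. So that the table holds in its strongest reading, we also prove that the listed degeneracies are almost surely exact. We have not found this proved elsewhere, and the classification does not depend on it. The closest result is He's almost sure bound of two on the multiplicities at even degree \cite[Lemma 3.1]{He}, from which we take the idea of testing on commuting terms. The comparisons of spectral densities, spacings and form factors with random matrix theory in \cite{LLXZ} are numerical findings, and we do not prove them.

Section \ref{models} fixes the model and the notation. Section \ref{class} contains the whole proof of the classification. Section \ref{exact} proves exactness of the degeneracies by diagonalizing two special supercharges, and Section \ref{concl} concludes. Two appendices translate the result into the language of anti-unitary symmetries and of Wishart-Laguerre ensembles.

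\section{The model and its matrices}\label{models}

\subsection{The $\mathcal N=1$ supersymmetric SYK model}

Let $N=2n$. We write the Majorana fermions as $\psi^a=\gamma_a/\sqrt2$, where $\gamma_1,\dots,\gamma_N$ are Hermitian matrices of size $2^n$ with
\begin{equation}\label{cliff}
\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}.
\end{equation}
Any two such families are unitarily equivalent \cite{JW}, so we may construct whichever one is convenient. For $N\ge4$ the supercharge and the Hamiltonian are
\begin{equation}\label{model}
Q=i\sum_{a<b<c}C_{abc}\,\gamma_a\gamma_b\gamma_c,\qquad H=Q^2 .
\end{equation}
The couplings $C_{abc}$ are independent real Gaussian variables of positive variance, into which we have absorbed a constant. Section \ref{class} applies to all real values of the couplings. A \emph{fixed} basis means an orthonormal basis that does not depend on them.

\subsection{Real and quaternion matrices}\label{rq}

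A complex matrix is \emph{quaternion} if it consists of $2\times2$ cells $\sblk{x}{y}{-\bar y}{\bar x}$. Equivalently, $\Omega M=\bar M\Omega$, where $\Omega$ is block diagonal with cells $\sblk{0}{1}{-1}{0}$. Like real matrices, quaternion matrices are closed under products, adjoints and real linear combinations. If $M$ is quaternion and Hermitian, then
\begin{equation}\label{skew}
(\Omega M)^T=-\bar M\Omega=-\Omega M .
\end{equation}
Skew-symmetric matrices have even rank. Applying \eqref{skew} to $M-\lambda$ with $\lambda$ real therefore shows that every eigenvalue of $M$ has even multiplicity, which is Kramers' degeneracy.

We will meet matrices with four square blocks of the shape
\begin{equation}\label{shape}
\blk{u}{v}{\eta\bar v}{\bar u},\qquad \eta=\pm1 .
\end{equation}
Let $e_k$ and $e_k'$ be the basis vectors of the two halves. For $\eta=-1$, all such matrices are quaternion in the basis $e_1,e_1',e_2,e_2',\dots$. For $\eta=+1$, they preserve the real space of vectors $(w,\bar w)$, so they are all real in the basis $(e_k+e_k')/\sqrt2$, $i(e_k-e_k')/\sqrt2$.

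\section{Random matrix classification}\label{class}

We first find the form of a single fermion. The supercharge inherits its form from the fermions, and the Hamiltonian from the supercharge.

\subsection{Majorana fermions}

Call a list of matrices $s_1,\dots,s_N$ of size $2^{n-1}$ a \emph{frame} if
\begin{equation}
s_as_b^\dagger+s_bs_a^\dagger=s_a^\dagger s_b+s_b^\dagger s_a=2\delta_{ab}.
\end{equation}
A frame gives a solution of \eqref{cliff}, together with a parity operator $\Gamma$ that anticommutes with every $\gamma_a$:
\begin{equation}\label{gamma}
\gamma_a=\blk{0}{s_a}{s_a^\dagger}{0},\qquad \Gamma=\blk{\one}{0}{0}{-\one}.
\end{equation}
If $U$ and $V$ are unitary, the matrices $Us_aV$ again form a frame. Moreover,
\begin{equation}\label{double}
\gamma_1,\ \dots,\ \gamma_N,\ \Gamma,\ i\one
\end{equation}
is a frame for $N+2$ fermions. Indeed, its first $N+1$ members are anticommuting Hermitian involutions, and for each such member $M$ the cross terms with $i\one$ are $iM-iM=0$. We look at what this doubling does to each kind of frame.

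\begin{itemize}
\item \emph{The $s_a$ are real.} Then every member of \eqref{double} is symmetric.

\item \emph{The $s_a$ are quaternion.} Then $\gamma_a$ and $\Gamma$ are quaternion and Hermitian. Multiply \eqref{double} on the left by $\Omega$. By \eqref{skew} and $\Omega^T=-\Omega$, every member becomes skew-symmetric.

\item \emph{The $s_a$ satisfy $s_a^T=\epsilon s_a$ with a common sign $\epsilon$.} Multiply \eqref{double} by $i$. Since $s_a^\dagger=\epsilon\bar s_a$, the members become
\[
\blk{0}{is_a}{-\epsilon\,\overline{is_a}}{0},\qquad
\blk{i\one}{0}{0}{-i\one},\qquad
\blk{-\one}{0}{0}{-\one}.
\]
All have the shape \eqref{shape} with $\eta=-\epsilon$. After one change of basis they are quaternion if $\epsilon=1$ and real if $\epsilon=-1$.
\end{itemize}

For $N=2$, the numbers $1,i$ form a symmetric frame. By induction there is a frame for every even $N$, of the following kind according to $N$ modulo eight:
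\begin{equation}\label{cycle}
\underset{N\equiv2}{\text{symmetric}}\ \longrightarrow\
\underset{N\equiv4}{\text{quaternion}}\ \longrightarrow\
\underset{N\equiv6}{\text{skew-symmetric}}\ \longrightarrow\
\underset{N\equiv0}{\text{real}}\ \longrightarrow\
\underset{N\equiv2}{\text{symmetric}}.
\end{equation}

\subsection{$\mathcal N=1$ classification}

\subsubsection{Supercharges}

Insert this frame in \eqref{model}, and conjugate by $\operatorname{diag}(\one,i\one)$ to remove the factor $i$. We obtain
\begin{equation}\label{QW}
Q=\blk{0}{W}{W^\dagger}{0},\qquad W=\sum_{a<b<c}C_{abc}\,s_as_b^\dagger s_c .
\end{equation}
If the frame is real or quaternion, so are $W$ and $Q$. If $s_a^T=\epsilon s_a$, then
\begin{equation}\label{flip}
(s_as_b^\dagger s_c)^T=\epsilon^3\,s_cs_b^\dagger s_a=-\epsilon\,s_as_b^\dagger s_c ,
\end{equation}
where the last step is the upper right block of $\gamma_c\gamma_b\gamma_a=-\gamma_a\gamma_b\gamma_c$. Hence $W^T=-\epsilon W$, and $Q$ has the shape \eqref{shape} with $u=0$ and $\eta=-\epsilon$. For $N\equiv2$, then, $W$ is skew-symmetric and $Q$ is quaternion in a fixed basis. For $N\equiv6$, $W$ is symmetric and $Q$ is real in a fixed basis.

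\subsubsection{Hamiltonians}

Squaring \eqref{QW} gives $H=\operatorname{diag}(WW^\dagger,W^\dagger W)\ge0$, and $H$ is real or quaternion in any basis in which $Q$ is. Since $\Gamma Q\Gamma=-Q$, a level $E>0$ of $H$ has twice the multiplicity of the eigenvalue $\sqrt E$ of $Q$. Its multiplicity is thus divisible by two, and by four when $Q$ is quaternion. The same then holds for $\dim\ker H$, because the total dimension $2^n$ is divisible by four.

The four kinds of block in \eqref{QW} define the four matrix spaces called BDI, DIII, CII and CI. We have therefore proved the classification of \cite{LLXZ}.

\begin{theorem}\label{main}
Let $N\ge4$ be even. There is a fixed basis of parity eigenstates in which, for all real couplings, the operators \eqref{model} are $Q=\sblk{0}{W}{W^\dagger}{0}$ and $H=\operatorname{diag}(WW^\dagger,W^\dagger W)$, with $W$ square and as follows.
\begin{center}\upshape
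\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|c|c}
$N \bmod 8$ & $W$ & Class of $Q$ & Blocks of $H$ & Type & Deg.\\ \hline
0 & real & BDI & $WW^T,\ W^TW$ & $\mathbb R$ & 2\\
2 & complex skew-symmetric & DIII & $-W\bar W,\ -\bar WW$ & $\mathbb H$ & 4\\
4 & quaternion & CII & $WW^\dagger,\ W^\dagger W$ & $\mathbb H$ & 4\\
6 & complex symmetric & CI & $W\bar W,\ \bar WW$ & $\mathbb R$ & 2
\end{tabular}
\end{center}
In a possibly different fixed basis, $Q$ and $H$ are real (type $\mathbb R$) or quaternion (type $\mathbb H$). The multiplicity of every eigenvalue of $H$ is divisible by the number in the last column.
\end{theorem}

Other degrees take no extra work. For a supercharge of odd degree $\hat q\le N$, the sign in \eqref{flip} becomes $(-1)^{(\hat q-1)/2}\epsilon$. The theorem then holds unchanged for $\hat q\equiv3\pmod4$, and with the rows $2$ and $6$ exchanged for $\hat q\equiv1\pmod4$, as found in \cite{KW}. For the ordinary SYK model, the two parity blocks are $\sum J_{abcd}\,s_as_b^\dagger s_cs_d^\dagger$ and $\sum J_{abcd}\,s_a^\dagger s_bs_c^\dagger s_d$ with real $J_{abcd}$. By \eqref{cycle} they are real for $N\equiv0$, quaternion for $N\equiv4$, and complex conjugates of each other for $N\equiv2,6$, in agreement with \cite{YLX,GV,Cotler}.

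\section{Exact diagonalization of two supercharges}\label{exact}

This section supplements Theorem \ref{main} with the matching upper bound on degeneracies. We use repeatedly that a nonzero polynomial in the couplings is almost surely nonzero.

\subsection{Commuting terms}

Put $z_k=i\gamma_{2k-1}\gamma_{2k}$ and consider the supercharges
\begin{equation}
Q_x=\sum_{k=1}^{n-1}x_k\,z_k\gamma_N,\qquad x\in\mathbb R^{n-1}.
\end{equation}
The $n$ operators $z_1\gamma_N,\dots,z_{n-1}\gamma_N,\gamma_N$ are commuting Hermitian involutions. Every nonempty product of them is proportional to a nonconstant monomial in the $\gamma_a$, and so is traceless. Each of their $2^n$ joint spectral projectors therefore has trace one, and
\begin{equation}\label{star}
\det(t-Q_x)=\prod_{r\in\{\pm1\}^{n-1}}(t-r\cdot x)^2 .
\end{equation}
At $x_k=2^{k-1}$ the numbers $r\cdot x$ are distinct odd integers. In particular $\det Q$ is a nonzero polynomial, so $H>0$ almost surely.

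Now let all couplings vary. By unique factorization in $\mathbb R[C,t]$, there is exactly one way to write
\begin{equation}
\det(t-Q)=f^2g
\end{equation}
with $f,g$ monic in $t$ and $g$ square-free. Conjugation by $\gamma_{2k}\Gamma$ reverses $\gamma_{2k}$ and fixes the other fermions. So $\det(t-Q)$ is unchanged when we reverse all couplings that carry the index $2k$, and by uniqueness so is $f$. The restriction of $f$ to the family $Q_x$ is thus even in each $x_k$. There are two possibilities.

\begin{itemize}
\item[(a)] $f=1$. Then $\det(t-Q)$ is square-free, also over $\mathbb R(C)$ by Gauss's lemma, so its discriminant in $t$ is a nonzero polynomial. Almost surely $Q$ has simple spectrum.

\item[(b)] $f\ne1$. The restriction of $f$ divides \eqref{star}, so it contains some factor $t-r\cdot x$. Being even in each $x_k$, it contains all $2^{n-1}$ of them. Comparing degrees in $t$ gives $g=1$, and shows that $f$ has distinct roots at $x_k=2^{k-1}$. Hence all multiplicities of $Q$ are even for \emph{every} choice of couplings, and almost surely they all equal two.
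\end{itemize}

For $N\equiv2,4\pmod8$, Kramers' degeneracy excludes (a). For $N\equiv0,6\pmod 8$, we can exclude (b) by finding one supercharge with one eigenvalue of odd multiplicity.

\subsection{Two coupled spins}

Let $N\ge6$ and $\ell=n-2$, so that $N-3=2\ell+1$. The representation of $\mathfrak{so}(3)$ of integer spin $\ell$ is real. It is given by real skew-symmetric matrices $L_1,L_2,L_3$ of size $N-3$, with $[L_1,L_2]=L_3$ and cyclically. We may take $L_3$ block diagonal, with cells $\sblk{0}{m}{-m}{0}$ for $m=1,\dots,\ell$ and a final zero. By \eqref{cliff}, the map $L\mapsto\frac14\sum L_{ab}\gamma_a\gamma_b$ preserves commutators of skew-symmetric matrices. We thus get angular momentum operators
\begin{equation}
S_\mu=\frac i4\sum_{a,b=1}^{N-3}(L_\mu)_{ab}\,\gamma_a\gamma_b,\qquad\text{with}\qquad S_3=\frac12\sum_{m=1}^{\ell}m\,z_m .
\end{equation}
(This is the principal three-dimensional subalgebra of $\mathfrak{so}(N-3)$ \cite{Kostant}, a classical tool for telling real representations from quaternionic ones.) The largest eigenvalue of $S_3$ is $j=\ell(\ell+1)/4$. It requires $z_1=\dots=z_\ell=1$, so its multiplicity is $2^{n-\ell}=4$.

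Call the last three gamma matrices $\theta_1,\theta_2,\theta_3$. They commute with the $S_\mu$. The Hermitian involution $\tau=-i\theta_1\theta_2\theta_3$ commutes with all $\theta_\mu$ and $S_\mu$, and the operators $\sigma_\mu=\tau\theta_\mu$ satisfy the Pauli algebra. Consider
\begin{equation}
Q_*=\sum_{\mu=1}^3S_\mu\theta_\mu=\tau\,\sigma\cdot S,\qquad Q_*^2=(\sigma\cdot S)^2 ,
\end{equation}
which is a supercharge of the form \eqref{model}.

The Hilbert space factors as $\mathbb C^2\otimes V$, with $\sigma$ acting on $\mathbb C^2$ and $S$ on $V$. By the count above, $V$ contains spin $j$ twice and no higher spin. When spin $\frac12$ is added to spin $j'$, the operator $\sigma\cdot S$ equals $j'$ on $2j'+2$ states and $-(j'+1)$ on $2j'$ states. So the top level $(j+1)^2$ of $Q_*^2$ has multiplicity $4j$. As the spectrum of $Q_*$ is symmetric, its eigenvalue $j+1$ has multiplicity
\begin{equation}
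2j=\frac{(n-1)(n-2)}2 .
\end{equation}
This is odd for $n\equiv0,3\pmod4$, that is, for $N\equiv0,6\pmod8$, so (a) holds for these $N$. Passing from $Q$ to $H$ doubles the multiplicities, and we arrive at the following statement.

\begin{theorem}\label{sharp}
Let $N\ge4$ be even, and let the couplings of the cubic supercharge \eqref{model} have a joint density, as the Gaussian couplings do. Almost surely $H$ is positive definite, and each of its eigenvalues has multiplicity exactly $2$ if $N\equiv0,6\pmod8$ and exactly $4$ if $N\equiv2,4\pmod8$.
\end{theorem}

\section{Conclusion and outlook}\label{concl}

For even $N\ge4$, the classification of the $\mathcal N=1$ model comes down to the cycle \eqref{cycle} and the minus sign in \eqref{flip}. The first gives the form of one fermion, and the second exchanges the symmetric and skew-symmetric cases for a product of three. Two solvable supercharges show that the resulting degeneracies are almost surely the only ones.

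We have proved exactness only for $\hat q=3$, and it would be useful to have test supercharges for higher degrees. A much harder problem is to prove that the local level statistics follow the symmetry class. For rigorous work on the local spectrum of the ordinary SYK model, see \cite{BC}.

\appendix

\section{Anti-unitary symmetries}

The signs by which the classes are usually recognized can be read off from Theorem \ref{main}. Let $K$ be complex conjugation in the basis of \eqref{QW}. An anti-unitary operator commuting with $Q$ is
\[
T_+=K\quad(W\text{ real}),\qquad
T_+=\Omega K\quad(W\text{ quaternion}),\qquad
T_+=\blk{0}{\one}{\eta\one}{0}K\quad(W^T=\eta W).
\]
Then $T_-=\Gamma T_+$ anticommutes with $Q$. The operator $\Gamma$ commutes with $T_+$ in the first two cases and anticommutes with it in the third. For $N\equiv0,2,4,6$ this gives
\[
(T_+^2,T_-^2)=(1,1),\quad(-1,1),\quad(-1,-1),\quad(1,-1),
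\]
as in \cite{LLXZ}.

There are no other symmetries common to all couplings. For $N\ge4$, any $\gamma_a\gamma_b$ with $a\neq b$ is, up to sign, a product of two cubic monomials sharing two indices. Multiplying by a third cubic monomial gives any single $\gamma_c$. The representation \eqref{cliff} is irreducible, so a linear operator commuting with every $Q$ is a scalar. By taking quotients, a unitary or anti-unitary operator that commutes with every $Q$, or anticommutes with every $Q$, equals one of $\one,\Gamma,T_+,T_-$ up to a phase.

In the case $N\equiv4$, the main text of \cite{LLXZ} calls the off-diagonal block quaternion Hermitian, while its appendix requires only that it be quaternion. The latter is the correct condition. If $W$ were Hermitian for all couplings in a fixed basis, then $\sblk{0}{\one}{\one}{0}$ would commute with every $Q$.

\section{Eigenvalue distribution of the comparison ensembles}

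The Wishart-Laguerre labels in \cite{LLXZ} name the Gaussian ensembles attached to the four classes. We recall the standard formula for these, which is not used in the proofs above. Let $W$ range over \emph{all} square matrices of one of the four kinds, of even size in the skew-symmetric case, with weight $e^{-c\operatorname{Tr}WW^\dagger}$ for some $c>0$. Its distinct singular values have joint density proportional to
\begin{equation}
\prod_{k<l}|\lambda_k^2-\lambda_l^2|^{\beta}\prod_k\lambda_k^{\alpha}\,e^{-c'\lambda_k^2},
\end{equation}
where $c'>0$ and $(\alpha,\beta)$ is listed below; see \cite{AZ} and \cite[Table 1]{KW}. Our blocks are square and of even size $2^{n-1}$, so these are the relevant ensembles. In the energies $E_k=\lambda_k^2$, the density is proportional to
\begin{equation}
\prod_{k<l}|E_k-E_l|^\beta\prod_kE_k^{\mu}\,e^{-c'E_k},\qquad \mu=\frac{\alpha-1}2 .
\end{equation}
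\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$N\bmod8$ & Class & $\alpha$ & $\beta$ & $\mu$ & Label in \cite{LLXZ}\\ \hline
0 & BDI & 0 & 1 & $-1/2$ & LOE\\
2 & DIII & 1 & 4 & $0$ & LSE\\
4 & CII & 3 & 4 & $1$ & LSE\\
6 & CI & 1 & 1 & $0$ & LOE
\end{tabular}
\end{center}
These are the laws of the comparison ensembles. The SYK supercharge has only $\binom N3$ parameters, and we do not assert that its eigenvalues follow them.

\end{document}
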